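\documentclass[12pt]{article}
\usepackage[margin=2.45cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumptions}{Assumptions}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}[2]{D_{KL}(#1\,\|\,#2)}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cU}{\mathcal U}
\newcommand{\cB}{\mathcal B}

\title{Stirring closes the ODE-SDE gap in score-based diffusion models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A trained score-based diffusion model can be sampled with a stochastic differential equation (SDE) or an ordinary differential equation (ODE). The ODE is deterministic and invertible and has a computable likelihood, but only the SDE is controlled by the score matching objective alone. Existing remedies change the training, require control of the derivatives of the network, or inject noise into each sample. We show that in dimension $d\ge2$ the gap can be closed without any of these. We add to the probability flow ODE a stirring term $\nabla\cdot A+As_\theta$, where $A$ is an explicit antisymmetric matrix field that is drawn once and reused for all samples. Under fine stirring the ODE distribution converges to the SDE distribution in the Wasserstein 2-distance, whatever the Fokker--Planck residual, and the expected log-likelihood of the ODE matches the evidence lower bound of the SDE. For potential models, stirring at the length scale of the noise already bounds the expected squared Hellinger error by four times the score matching loss, up to initialisation and discretisation errors. Finally, from any measurable score estimate we construct a smooth invertible flow with exact likelihood that satisfies, in expectation over the draw, the Kullback--Leibler guarantee of the SDE with the same constant. It reaches accuracy $\delta$ with $\tilde O(d/\delta)$ network evaluations, and this dependence on $d$ is optimal up to logarithms.
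\end{abstract}

\section{Introduction}

Score-based diffusion models \cite{HJA20,SSK21} corrupt data by a diffusion, learn the score $\nabla\log p_t$ of the corrupted data, and generate samples by undoing the corruption. One trained network $s_\theta$ gives two samplers. The first is the reverse SDE. Started from a prior $\pi$ at time $T$ and stopped at a small time $t_0$, its distribution satisfies
\begin{equation}\label{eq:sdebound}
\KL{p_{t_0}}{p_\theta^{SDE}}\le\KL{p_T}{\pi}+\frac12\int_{t_0}^T\!\!\int|s_\theta-\nabla\log p_t|^2p_t\,dx\,dt,
\end{equation}
see \cite{SDME21}. The last term is the score matching loss. Training therefore controls the SDE, with a constant that depends on neither the dimension nor the network.

The second sampler is the probability flow ODE. It is an invertible map from noise to data, so it provides latent codes and exact likelihoods. However, \eqref{eq:sdebound} fails for the ODE \cite{SDME21,LZB22}. Deveney, Stanczuk, Kreusser, Budd and Sch\"onlieb \cite{DSK23} showed that the two samplers can differ visibly even in the plane, and bounded their Wasserstein distance by the residual of the network in the Fokker--Planck equation. In their experiments, penalising this residual closed the gap but made the SDE samples worse. This raises a basic question: can a network, as trained, be used in an ODE that is as good as its SDE?

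\textbf{Our contributions}: We answer this question positively in every dimension $d\ge2$. We leave the network unchanged and add to the ODE a stirring term, which has no effect on the marginals when the score is exact. The stirring field is drawn once, without reference to the data or the network, and is then frozen. All our bounds concern the resulting deterministic and invertible sampler.
\begin{itemize}
\item For smooth networks, accurate or not, fine stirring makes the ODE distribution converge to the SDE distribution in $W_2$. Moreover, \eqref{eq:sdebound} becomes an \emph{equality} in expectation for the stirred ODE, so score matching is maximum likelihood training of this ODE (Theorem~\ref{thm:fine}).
\item For potential models, the wavelength need not be small. A Hellinger version of \eqref{eq:sdebound} holds with the constant $4$ (Theorem~\ref{thm:potential}), and the sensitivity of the sampler to its input stays bounded as the number of steps grows (Proposition~\ref{prop:sens}).
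\item For arbitrary measurable score estimates and data with finite second moment, a splitting of the stirred dynamics gives a smooth normalising flow satisfying the discrete-time form of \eqref{eq:sdebound} up to an additive $\delta$. A sample, a latent code or an exact likelihood costs $\tilde O(d/\delta)$ network evaluations and no network derivatives (Theorem~\ref{thm:general}).
\end{itemize}

\subsection{Related work}

For stochastic samplers, $L^2$-accurate scores are known to suffice \cite{CCL23a}. Under a second moment assumption, $\tilde O(d/\delta)$ steps give a discretisation error $\delta$ in Kullback--Leibler divergence \cite{BDDD24}, and rejection sampling makes the dependence on $\delta$ polylogarithmic \cite{CCDR26}. The works \cite{CCC26,WZ26} determine the optimal trade-off between the number of evaluations and the amplification of the score error. All these samplers draw fresh noise during each run.

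The known guarantees for deterministic samplers are weaker. Li et al.\ \cite{LWCC23,LWCC24} assume that the Jacobian of the score is also learned accurately, and show by example that their ODE sampler can fail without this assumption. Huang, Huang and Lin \cite{HHL24} obtain a total variation error of the order of the square root of the $L^2$ score error, multiplied by a factor that depends on $d$ and on derivatives of the network. Chen et al.\ \cite{CCL23b} restore robustness through stochastic corrector steps, which gives up determinism. The remaining approach is to change the training, by higher-order score matching \cite{LZB22}, Fokker--Planck penalties \cite{LTM23,DSK23}, or Jacobian and divergence penalties \cite{Con26}. To our knowledge, no deterministic invertible sampler has been shown to match the SDE guarantee at the evaluation cost of the SDE.

Several of our ingredients come from elsewhere. Drifts of the form $\nabla\cdot A+A\nabla\log p$ are a standard way to preserve a density $p$ \cite{MCF15}. Random drifts that preserve $p$ have been added to Langevin dynamics to accelerate it \cite{APV19,CFIN23}, and our waves are close to the modified shear flows of \cite{CFIN23}. In those works the density is known and Brownian noise is still present. Transport noise is known to regularise transport equations \cite{FGP10} and to act as a diffusion at high frequency \cite{Gal20}; Theorem~\ref{thm:fine}(b) is a limit of the latter kind. Hodgkinson et al.\ \cite{HHRM20} treat an SDE with frozen noise as a normalising flow, and recover its density by averaging over the noise. The duality argument for Theorem~\ref{thm:potential} is in the spirit of \cite{KV86}. The construction for Theorem~\ref{thm:general} is related to deterministic representations of Markov chains \cite{Nea12} and to bits-back coding \cite{KAH19}, both of which recycle randomness through an auxiliary state. We need no auxiliary state, and our map is smooth.

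\subsection{Outline}
Section~\ref{sec:models} introduces the dynamics and relates stirring to the Fokker--Planck residual. Section~\ref{sec:results} contains the three theorems and their proofs, and Section~\ref{sec:conclusions} discusses their limitations. Three auxiliary lemmas are proved in the appendices.

\section{Score-based diffusion models}\label{sec:models}

\subsection{Assumptions and notation}

We write $|\cdot|$ for the Euclidean and operator norms, $\nabla^j$ for the $j$th spatial derivative and $\Delta$ for the Laplacian. The push-forward of a density $p$ by a map $\Theta$ is $\Theta_\#p$. The Hellinger distance is given by $H^2(p,q)=1-\int\sqrt{pq}$, and satisfies $2H^2\le D_{KL}$.

\begin{assumptions}\label{ass:basic}
Let $d\ge2$ and $0<t_0<T$. The data distribution $\mu$ on $\R^d$ satisfies $\int|x|^2d\mu\le T$, the prior is $\pi=\mathcal N(0,TI)$, and the score model $s_\theta:\R^d\times[t_0,T]\to\R^d$ is Borel measurable.
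\end{assumptions}

Put $\ell=1+\log(T/t_0)$. We use the geometric grid $t_0<\dots<t_N=T$ with steps
\[
h_n=t_n-t_{n-1}=ht_n,\qquad h\le\tfrac12,
\]
so that $Nh\le\ell-1$, and we write $s_n=s_\theta(\cdot,t_n)$. Theorems~\ref{thm:fine} and~\ref{thm:potential} also use the following condition.

\begin{assumptions}\label{ass:smooth}
The model $s_\theta$ is continuous, smooth in $x$, and for some $K\ge1$ satisfies $t^{(j+1)/2}|\nabla^js_\theta(x,t)|\le K$ for $0\le j\le4$ and all $x,t$.
\end{assumptions}

This holds for gradients of softplus networks such as those trained in \cite{DSK23}. The constant $K$ affects how we choose the stirring and the step size, but it never multiplies the score error.

\subsection{Particle dynamics and neural approximation}

We take the forward SDE $dx_t=dW_t$ with $x_0\sim\mu$. Any equation $dx_t=-\lambda(t)x_tdt+g(t)dW_t$ with $g>0$, including the Ornstein--Uhlenbeck process, reduces to this one by a rescaling of space and time. The density of $x_t$ is $p_t=\mu*\mathcal N(0,tI)$, and we set $u_t=\log p_t$. By convexity, $\KL{p_T}{\pi}\le\int|x|^2d\mu/(2T)$. Writing $x_t=x_0+\sqrt tZ$, we have $\sqrt t\,\nabla u_t(x_t)=-\E[Z\mid x_t]$, so Jensen's inequality gives
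\begin{equation}\label{eq:tail}
\int e^{t|\nabla u_t|^2/4}p_t\le2^{d/2}.
\end{equation}

Let $p_\theta^{SDE}$ be the law at $\tau=T-t_0$ of the reverse SDE $d\bar x_\tau=s_\theta(\bar x_\tau,T-\tau)d\tau+dW_\tau$, where $\bar x_0\sim\pi$. The probability flow ODE is $dx/dt=-\frac12s_\theta(x,t)$. The \emph{score matching loss} on our grid is
\[
\cL=\frac12\sum_{n=1}^Nh_n\int|s_n-\nabla u_{t_n}|^2p_{t_n}.
\]
The \emph{evidence lower bound} of the Euler--Maruyama discretisation of the reverse SDE is
\begin{equation}\label{eq:elbo}
\cE(x)=\E\Big[\log\pi(x_T)-\sum_{n=1}^N\Big((x_{t_n}-x_{t_{n-1}})\cdot s_n(x_{t_n})+\frac{h_n}2|s_n(x_{t_n})|^2\Big)\Bigm|x_{t_0}=x\Big].
\end{equation}
Lemma~\ref{lem:elbo} records the standard relation between $\cE$ and $\cL$.

\subsection{Stirring and the Fokker--Planck residual}\label{sec:residual}

For an antisymmetric matrix field $A(x,t)$, let $(\nabla\cdot A)_i=\sum_j\partial_jA_{ij}$. We call
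\begin{equation}\label{eq:stirred}
\frac{dx}{dt}=-\frac12s_\theta+\sigma,\qquad\sigma=\nabla\cdot A+As_\theta,
\end{equation}
a \emph{stirred probability flow ODE}. Suppose that $s_\theta=\nabla u_\theta$ is a \emph{potential model}. Then $e^{u_\theta}\sigma=\nabla\cdot(e^{u_\theta}A)$ is divergence free by antisymmetry, that is,
\begin{equation}\label{eq:div}
\nabla\cdot\sigma=-\sigma\cdot s_\theta.
\end{equation}
Hence a density $q_t$ transported by \eqref{eq:stirred} satisfies, along each trajectory,
\[
\frac d{dt}(u_\theta-\log q_t)=r,\qquad r=\partial_tu_\theta-\tfrac12|\nabla u_\theta|^2-\tfrac12\Delta u_\theta.
\]
The function $r$ is the pointwise log-Fokker--Planck residual of \cite{DSK23}. It does not depend on $A$: stirring only changes the path along which $r$ is integrated. In particular, stirring does not alter the marginals when the model is exact. In general, integration by parts gives
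\[
\int rp_t=\frac d{dt}\int(u_\theta-u_t)p_t-\frac12\int|s_\theta-\nabla u_t|^2p_t.
\]
So score matching controls the signed average of $r$, up to a total derivative, even though it does not control the size of $r$. This suggests choosing $A$ so that each trajectory averages $r$. Only \eqref{eq:div} from this discussion is used in the proofs.

\subsection{Stirred particle dynamics}\label{sec:stirred}

Fix a wave number $\kappa\ge2$. Independently for each $n$, draw a uniformly random orthonormal pair $(a_n,k_n)$ in $\R^d$ and an independent uniform phase $\vartheta_n\in[0,2\pi)$. Set
\[
A_n(x)=\frac{\sqrt{2dt_n}}{\kappa}\sin\Big(\frac{\kappa\,k_n\cdot x}{\sqrt{t_n}}+\vartheta_n\Big)(a_nk_n^T-k_na_n^T),\qquad\eta_n=\nabla\cdot A_n,\qquad\sigma_n=\eta_n+A_ns_n.
\]
Our ODE is \eqref{eq:stirred} with $A=A_n/\sqrt{h_n}$ and with the time input of the network held fixed on each step:
\begin{equation}\label{eq:ode}
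\frac{dx}{dt}=-\frac12s_n(x)+\frac{\sigma_n(x)}{\sqrt{h_n}},\qquad t_{n-1}<t\le t_n.
\end{equation}
Solving it backwards over one step gives the time-one map $\Theta_n$ of $V_n=-\sqrt{h_n}\sigma_n+\frac12h_ns_n$. Our results also hold if $\Theta_n$ is instead the explicit midpoint step
\[
\Theta_n(x)=x+V_n\big(x+\tfrac12V_n(x)\big),
\]
which uses two network evaluations. In either case we define the sampler, its inverse and its density by
\[
\Theta=\Theta_1\circ\dots\circ\Theta_N,\qquad\Psi_n=\Theta_n^{-1},\qquad\Psi=\Theta^{-1},\qquad q=\Theta_\#\pi=(\pi\circ\Psi)\det\nabla\Psi.
\]

\begin{remark}
The density $q$ belongs to one frozen draw of the waves. We bound $\E\KL{p_{t_0}}q$, which is more demanding than bounding $\KL{p_{t_0}}{\E q}$. By Markov's inequality, a single draw satisfies ten times our bound with probability at least $0.9$. Freezing the Brownian path of the reverse SDE would not work: for $\mu=\delta_0$ and the exact score, that gives a Gaussian of variance $t_0^2/T$ instead of $t_0$.
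\end{remark}

We denote by $C_1\ge1$ constants bounded by a universal polynomial in $d,K$, and by $C_2\ge1$ constants bounded by a universal polynomial in $d,K,\kappa$. They may change from line to line, and so may
\[
\beta=C_1/\kappa+C_2\sqrt h.
\]
Whenever we use \eqref{eq:ode}, we assume that $C_2\sqrt h\le1$ for the largest $C_2$ that occurs. Then each $\Theta_n$ is a smooth diffeomorphism by Lemma~\ref{lem:step}.

We analyse step $n$ in the \emph{rescaled variables} $x/\sqrt{t_n}$ and $t/t_n$, and drop the index $n$. Then $t_n=1$, $h_n=h$, the model is $s=\sqrt{t_n}s_n(\sqrt{t_n}\,\cdot)$ with $|\nabla^js|\le K$, and
\begin{equation}\label{eq:wave}
\omega=\kappa k\cdot x+\vartheta,\quad J=ak^T-ka^T,\quad\eta=\sqrt{2d}\cos(\omega)a,\quad A=\frac{\sqrt{2d}}\kappa\sin(\omega)J.
\end{equation}
Jacobians and the $n$th term of $\cL$ are unchanged by the rescaling. Averaging over the phase and using orthogonal invariance, we find at each $x$ that
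\begin{equation}\label{eq:moments}
\E\eta=\E\sigma=0,\qquad\E\eta\eta^T=\E\sigma\eta^T=I,\qquad\E J_{ij}J_{lm}=\frac{2(\delta_{il}\delta_{jm}-\delta_{im}\delta_{jl})}{d(d-1)}.
\end{equation}

\section{Theoretical results on the ODE-SDE gap}\label{sec:results}

We treat smooth score models in Section~\ref{sec:fine}, potential models in Section~\ref{sec:potential} and arbitrary score estimates in Section~\ref{sec:general}.

\subsection{The ODE-SDE gap for smooth score models}\label{sec:fine}

Our first result does not require the model to be accurate, conservative or consistent with the Fokker--Planck equation.

\begin{theorem}\label{thm:fine}
Let Assumptions~\ref{ass:basic} and~\ref{ass:smooth} hold.
\begin{enumerate}
\item[(a)] For every $x\in\R^d$ we have $|\E\log q(x)-\cE(x)|\le\ell\beta(1+|x|/\sqrt T)$. Moreover,
\[
\big|\E\KL{p_{t_0}}q-\KL{p_T}\pi-\cL\big|\le\ell\beta.
\]
\item[(b)] Fix $s_\theta,t_0,T$, and let $\kappa,N\to\infty$ in such a way that $\beta\to0$. Then $W_2(q,p_\theta^{SDE})\to0$ in probability.
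\end{enumerate}
\end{theorem}

In particular, the error $\ell\beta$ is at most $\delta$ for some $\kappa$ and $N$ that are polynomial in $d,K,\ell$ and $1/\delta$.

\begin{proof}
We prove (a) in Step I by comparing $\Psi$ with the forward SDE. Steps II and III prove (b) by comparing $\Theta$ with the reverse SDE.

\textbf{Step I:} Let $g_n=\frac12|s_n|^2+\nabla\cdot s_n$, let $Z\sim\mathcal N(0,I)$, and define
\[
\cE_N=\log\pi,\qquad\cE_{n-1}(x)=\E\,(\cE_n-h_ng_n)(x+\sqrt{h_n}Z).
\]
Gaussian integration by parts in \eqref{eq:elbo} shows that $\cE_0=\cE$. Up to a constant, $\cE_n+|x|^2/(2T)$ is a sum of Gaussian smoothings of the functions $-h_mg_m$ with $m>n$. Since $|\nabla^j(h_mg_m)|\le C_1ht_m^{-j/2}$, we obtain for $j=1,2,3$ that
\[
t_n^{j/2}\Big|\nabla^j\Big(\cE_n+\frac{|x|^2}{2T}\Big)\Big|\le C_1\sum_{i\ge1}h(1-h)^{i/2}\le2C_1.
\]
Put $\nu(x)=1+|x|/\sqrt T$, which is invariant under rescaling. In the rescaled variables of step $n$ we thus have $|\nabla\cE_n|\le C_1\nu$ and $|\nabla^2\cE_n|,|\nabla^3\cE_n|\le C_1$.

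By Lemma~\ref{lem:step}(ii) and \eqref{eq:moments}, the displacement $\Psi_n(x)-x$ has length at most $C_1\sqrt h$, mean $O(h\beta)$ and second moment matrix $hI+O(h\beta)$. The same lemma gives $\E\log\det\nabla\Psi_n=-hg_n+O(h\beta)$. By Taylor's theorem, both
\[
\E\big[\cE_n(\Psi_n(x))+\log\det\nabla\Psi_n(x)\big]\quad\text{and}\quad\cE_{n-1}(x)
\]
equal $(\cE_n+\frac h2\Delta\cE_n-hg_n)(x)+O(h\beta\nu(x))$. So they differ by $O(h\beta\nu(x))$.

Return to the original variables and let $y_0=x$, $y_n=\Psi_n(y_{n-1})$. Then
\[
\log q(x)=\cE_N(y_N)+\sum_n\log\det\nabla\Psi_n(y_{n-1}).
\]
As $\Psi_n$ is independent of $y_{n-1}$, telescoping gives $|\E\log q(x)-\cE(x)|\le h\beta\sum_n\E\nu(y_{n-1})$. The increments of $y_n$ have length at most $C_1\sqrt{h_n}$ and conditional mean at most $C_1h\sqrt{t_n}$. Since $\sum h_n\le T$ and $\sum h\sqrt{t_n}\le2\sqrt T$, splitting off the martingale part gives $\E|y_n-x|\le C_1\sqrt T$. This proves the first claim of (a). The second follows by integrating against $p_{t_0}$, using $\int|x|^2p_{t_0}\le(d+1)T$ and Lemma~\ref{lem:elbo}.

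\textbf{Step II:} Fix $F_0\in C_c^\infty(\R^d)$. From now on $c$ denotes constants that are independent of $n,N$ and $\kappa$. Define
\[
F_n(x)=\E F_{n-1}\big(x+h_ns_n(x)+\sqrt{h_n}Z\big).
\]
By the chain rule, $\|F_n\|_{C^3}\le(1+ch)\|F_{n-1}\|_{C^3}$, so $\|F_n\|_{C^3}\le c$. The drift is bounded, continuous and Lipschitz in $x$, so the Euler--Maruyama scheme converges and $\int F_N\pi\to\int F_0p_\theta^{SDE}$.

Let $q_N=\pi$, $q_{n-1}=(\Theta_n)_\#q_n$ and $D_n=F_{n-1}\circ\Theta_n-F_n$. Then $q_0=q$, the function $D_n$ is independent of the waves with index larger than $n$, and
\begin{equation}\label{eq:telescope}
\int F_0q-\int F_N\pi=\sum_n\int D_nq_n.
\end{equation}
Lemma~\ref{lem:step}(ii) and Taylor's theorem give
\[
|\E D_n|\le ch\beta,\qquad\big|D_n+\sqrt{h_n}\,\nabla F_{n-1}\cdot\eta_n\big|\le c\sqrt h\beta.
\]
Hence $|\E D_n(x)D_n(y)|\le ch\big(\beta+|\E\eta_n(x)\eta_n(y)^T|\big)$, where
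\[
\E\eta_n(x)\eta_n(y)^T=\frac d{d-1}\E\Big[\cos\Big(\frac{\kappa\,k\cdot(x-y)}{\sqrt{t_n}}\Big)(I-kk^T)\Big].
\]
For $d\ge2$, the Fourier transform of a smooth density on the unit sphere vanishes at infinity. So this matrix tends to zero, uniformly in $n$ and in $(x,y)$ outside $\mathcal D=\{|x-y|\le\kappa^{-1/2}\}$. Subtracting conditional means from the terms of \eqref{eq:telescope} leaves martingale differences in decreasing $n$. Therefore
\begin{equation}\label{eq:variance}
\E\Big(\int F_0q-\int F_N\pi\Big)^2\le o(1)+c\max_n\E\,(q_n\otimes q_n)(\mathcal D).
\end{equation}

\textbf{Step III:} We show that $q_n$ does not concentrate. Let $\Phi=\Theta_{n+1}\circ\dots\circ\Theta_N$. Each factor moves a point by at most $c\sqrt h$, with mean displacement at most $ch$. Burkholder's inequality then gives $\E|\Phi(x)-x|^4\le c$. Lemma~\ref{lem:step}(ii) also gives $|\E\log\det\nabla\Phi(x)|\le c$. Thus
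\[
\E\KL{q_n}\pi=\E\int\big(\log\pi-\log\pi\circ\Phi-\log\det\nabla\Phi\big)\pi\le c.
\]
The data processing inequality, applied to the indicator of $\mathcal D$, yields
\[
(q_n\otimes q_n)(\mathcal D)\le\frac{2\KL{q_n}\pi+\log2}{-\log(\pi\otimes\pi)(\mathcal D)}.
\]
The denominator tends to infinity with $\kappa$, so \eqref{eq:variance} tends to zero. Taking a countable convergence-determining family of functions $F_0$ shows that $q\to p_\theta^{SDE}$ weakly, in probability. Finally, $\E\int|x|^4q\le c$, and on sets of measures with bounded fourth moment weak convergence is equivalent to convergence in $W_2$. This proves (b).
\end{proof}

\subsection{The ODE-SDE gap for potential models}\label{sec:potential}

Theorem~\ref{thm:fine} uses short waves, under which distinct particles move almost independently. For the potential parameterisation used in \cite{DSK23}, long waves suffice.

\begin{theorem}\label{thm:potential}
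Let Assumptions~\ref{ass:basic} and~\ref{ass:smooth} hold, and let $s_\theta=\nabla u_\theta$. Then for every $\kappa\ge2$,
\[
\E H^2(p_{t_0},q)\le\KL{p_T}\pi+4\cL+\ell\big(C_1e^{-\kappa^2d/16}+C_2\sqrt h\big).
\]
\end{theorem}

To make the last term smaller than $\delta$, we can take $\kappa^2=O(1+d^{-1}\log(dK\ell/\delta))$ and polynomially many steps. In high dimension $\kappa=2$ is enough, so the wavelength at time $t$ is a fixed multiple of the noise level $\sqrt t$.

\begin{proof}
A diffeomorphism acts unitarily on square roots of densities. Averaging these unitary maps over the waves gives contractions, and we use the resulting loss of norm to absorb the derivatives of the score error.

Let $\varphi_n=\sqrt{p_{t_n}}$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\R^d)$. Define the unitary operators
\[
\cU_nf=(f\circ\Theta_n)\sqrt{\det\nabla\Theta_n},\qquad\cU_n^*f=(f\circ\Psi_n)\sqrt{\det\nabla\Psi_n}.
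\]
In Steps I and II we construct functions $\Xi_n$, depending only on the $n$th wave, and deterministic functions $\rho_n$ such that
\begin{gather}
\E\Xi_n=0,\qquad\E\,\cU_n^*(\varphi_n+\Xi_n)\ge\varphi_{n-1}-\rho_n\ \text{ pointwise},\qquad\|\rho_n\|\le C_2h^{3/2},\label{eq:cert}\\
\Lambda:=\sum_n\E\|\Xi_n\|^2\le\cL+C_1\ell e^{-\kappa^2d/16}.\label{eq:cost}
\end{gather}
Step III deduces the theorem.

\textbf{Step I:} Dilations also act unitarily, so we may use the rescaled variables of step $n$. Write $p,u,\varphi$ for $p_t,u_t,\sqrt{p_t}$ at $t=1$, and let $e=s-\nabla u$. Set
\[
Y=\tfrac14(\eta+\sigma)\cdot e,\qquad\Xi=\sqrt h\,Y\varphi.
\]
Then $\E\Xi=0$ by \eqref{eq:moments}. For a vector field $w$, let $\cB_wf=w\cdot\nabla f+\frac12(\nabla\cdot w)f$. Equation \eqref{eq:div}, the heat equation and the product rule give, respectively,
\begin{equation}\label{eq:B}
\cB_\sigma\varphi=-\tfrac12(\sigma\cdot e)\varphi,\qquad\cB_{\nabla u}\varphi=2\partial_t\varphi,\qquad\cB_\sigma(\xi\varphi)=2\cB_{\xi\sigma}\varphi-\xi\cB_\sigma\varphi,
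\end{equation}
where $\xi$ is any smooth scalar function.

Let $\Psi_\varepsilon$ and $z_\varepsilon$ be as in Lemma~\ref{lem:step}, for $0\le\varepsilon\le\sqrt h$. The corresponding operators satisfy $\partial_\varepsilon\cU_\varepsilon^*f=\cU_\varepsilon^*\cB_{z_\varepsilon}f$. Hence $G(\varepsilon)=\cU_\varepsilon^*(\varphi+\varepsilon Y\varphi)$ has the pointwise derivatives
\[
G^{(j)}(\varepsilon)=\cU_\varepsilon^*(\partial_\varepsilon+\cB_{z_\varepsilon})^j(\varphi+\varepsilon Y\varphi).
\]
Since $z_0=\sigma$ and $\partial_\varepsilon z_\varepsilon|_{\varepsilon=0}=-s$, we find that $G(0)=\varphi$, $\E G'(0)=0$ and
\[
G''(0)=-\cB_s\varphi+\cB_\sigma(2Y\varphi+\cB_\sigma\varphi)=-\cB_s\varphi+\tfrac12\cB_\sigma(\xi\varphi),\qquad\xi=\eta\cdot e.
\]
By \eqref{eq:moments}, $\E\,\xi\sigma=e$. So \eqref{eq:B} gives
\begin{equation}\label{eq:key}
\E G''(0)=-\cB_s\varphi+\cB_e\varphi+\tfrac14|e|^2\varphi=-2\partial_t\varphi+\tfrac14|e|^2\varphi.
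\end{equation}
All derivatives of $e$ have cancelled, and the remaining error term is nonnegative.

It remains to bound the Taylor remainders. For $t\in[\frac12,1]$, each ratio $\partial^\alpha p_t/p_t$ is a bounded multiple of the conditional expectation of a Hermite polynomial in $Z$. Its moments under $p_t$ are therefore bounded independently of $\mu$. Derivatives of $u_t$, and derivatives of $\sqrt{p_t}$ divided by $\sqrt{p_t}$, are polynomials in these ratios. With Lemma~\ref{lem:step}(i), unitarity and H\"older's inequality, this gives $\|G'''(\varepsilon)\|\le C_2$. With the heat equation, it gives $\|\partial_t^2\sqrt{p_t}\|\le C_1$. Taylor's theorem and \eqref{eq:key} now yield
\[
\E G(\sqrt h)=\sqrt{p_{1-h}}+\tfrac h8|e|^2\varphi-\rho,\qquad\|\rho\|\le C_2h^{3/2},
\]
which proves \eqref{eq:cert}.

\textbf{Step II:} Since $e^TAe=0$, we have $Y=\frac12\eta\cdot e+\frac14e^TA\nabla u$. The two terms are uncorrelated because $\E\sin\omega\cos\omega=0$. By \eqref{eq:moments},
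\[
\E Y^2\le\frac{|e|^2}4+\frac{|e|^2|\nabla u|^2}{8\kappa^2(d-1)}\le\frac{|e|^2}4\Big(1+\frac{|\nabla u|^2}{\kappa^2d}\Big).
\]
This is at most $\frac12|e|^2$ where $|\nabla u|^2\le\kappa^2d$. By \eqref{eq:tail}, the complementary set has probability at most $2^{d/2}e^{-\kappa^2d/4}\le e^{-\kappa^2d/8}$ under $p$. On that set we use $|e|\le K+|\nabla u|$ and the Cauchy--Schwarz inequality. We obtain
\[
\E\|\Xi\|^2\le\frac h2\int|e|^2p+C_1he^{-\kappa^2d/16},
\]
and summing over $n$ proves \eqref{eq:cost}.

\textbf{Step III:} Let $\chi_0=\varphi_0$, $\chi_n=\E\,\cU_n\chi_{n-1}$ and $\alpha_n=\langle\varphi_n,\chi_n\rangle$. Then $\chi_n\ge0$, $0\le\alpha_n\le\|\chi_n\|\le1$ and $\alpha_0=1$. By independence, $\chi_N=\E\sqrt{\Psi_\#p_{t_0}}$, so
\[
1-\alpha_N=\E H^2(\Psi_\#p_{t_0},p_T).
\]
Testing \eqref{eq:cert} against $\chi_{n-1}\ge0$ and using $\E\Xi_n=0$ gives
\[
\alpha_{n-1}-\alpha_n\le\E\langle\Xi_n,\cU_n\chi_{n-1}-\chi_n\rangle+\|\rho_n\|.
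\]
By unitarity, $\E\|\cU_n\chi_{n-1}-\chi_n\|^2=\|\chi_{n-1}\|^2-\|\chi_n\|^2$. These variances sum to
\[
1-\|\chi_N\|^2\le1-\alpha_N^2\le2(1-\alpha_N).
\]
Summing over $n$ and applying the Cauchy--Schwarz and Young inequalities, we get
\[
1-\alpha_N\le\sqrt{2\Lambda(1-\alpha_N)}+C_2\ell\sqrt h\le\Lambda+\tfrac12(1-\alpha_N)+C_2\ell\sqrt h.
\]
Hence $1-\alpha_N\le2\Lambda+2C_2\ell\sqrt h$. Since $H$ is a metric and is invariant under diffeomorphisms,
\[
H^2(p_{t_0},q)=H^2(\Psi_\#p_{t_0},\pi)\le2H^2(\Psi_\#p_{t_0},p_T)+\KL{p_T}\pi.
\]
Taking expectations and using \eqref{eq:cost} completes the proof.
\end{proof}

The speed in \eqref{eq:ode} diverges as $h\to0$, so one might expect the sampler to become arbitrarily sensitive to its input. For fixed $\kappa$ this does not happen.

\begin{proposition}\label{prop:sens}
Let Assumptions~\ref{ass:basic} and~\ref{ass:smooth} hold, and let $B\ge1$. Suppose that, in the rescaled variables of each step, $|\nabla s|\le B$ and $|s|,|\nabla^2s|,|\nabla(\nabla\cdot s)|\le B\sqrt d$. Then for all $x,w\in\R^d$,
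\[
\E|\nabla\Theta(x)w|^2\le\exp\big(\ell(3\kappa^2+27B^2+C_2\sqrt h)\big)|w|^2.
\]
\end{proposition}

\begin{proof}
Let $|w|=1$. By Lemma~\ref{lem:step}(i), in rescaled variables,
\[
\E|\nabla\Theta_nw|^2=1+h\Big(\E|(\nabla\sigma)w|^2+w^T\nabla\big(s+\E(\sigma\cdot\nabla)\sigma\big)w\Big)+O(C_2h^{3/2}).
\]
From \eqref{eq:wave},
\[
(\nabla\sigma)w=-\kappa\sqrt{2d}\sin(\omega)(k\cdot w)a+\sqrt{2d}\cos(\omega)(k\cdot w)Js+A(\nabla s)w.
\]
Using $|Js|^2=(k\cdot s)^2+(a\cdot s)^2$ and $\E(k\cdot w)^4\le3/d^2$, the mean squares of these three terms are at most $\kappa^2$, $6B^2$ and $B^2$. By \eqref{eq:drift}, the Jacobian of $s+\E(\sigma\cdot\nabla)\sigma$ has norm at most $2B+(3d+1)B^2/(2d-2)\le6B^2$. So the bracket is at most $3\kappa^2+27B^2$. The claim follows from the chain rule and the independence of the steps.
\end{proof}

\subsection{The ODE-SDE gap for arbitrary score estimates}\label{sec:general}

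We now drop Assumptions~\ref{ass:smooth} and reduce the number of steps to that of the SDE sampler. The stirring field has two essential parts. The shear $\nabla\cdot A$ moves a point by an amount that depends on its phase, and $As_\theta$ shifts that phase according to the score. Applying these two operations one after the other removes the restriction on the step size.

\begin{theorem}\label{thm:general}
Let Assumptions~\ref{ass:basic} hold, let $\delta\in(0,1)$ and let $N\ge32d\ell^2/\delta$. There is a $C^\infty$ diffeomorphism $\Theta$ of $\R^d$, constructed from $s_\theta$ and from random variables whose law depends on neither $\mu$ nor $s_\theta$, with the following properties.
\begin{enumerate}
\item[(a)] $\Theta$ is the flow map of an ODE with a smooth time-dependent velocity field.
\item[(b)] Let $q=\Theta_\#\pi$. Each of $\Theta(x)$, $\Theta^{-1}(x)$ and $q(x)$ is determined exactly by $N$ evaluations of $s_\theta$.
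\item[(c)] $\E\KL{p_{t_0}}q\le\KL{p_T}\pi+\cL+\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
We smooth the model in Step I, construct the layers in Step II, and compare them with the forward SDE in Steps III and IV. By scaling we may assume that $t_0=1$.

\textbf{Step I:} Apply Lemma~\ref{lem:smooth} with $\gamma=\delta/(2\ell)$ in the rescaled variables of each step. This replaces $s_n$ by a smooth field that vanishes near the faces of a random tiling by axis-parallel cubes. On each cube the new field is determined by one value of the network. The replacement increases $\cL$ by at most $\delta/4$ in expectation. We condition on the tilings and keep the name $s_n$.

We have $h\le\ell/N\le\delta/(32d\ell)$, and the constant $S$ of Lemma~\ref{lem:smooth} satisfies $S^2\le32d\ell/\delta$. Hence $v_n=\sqrt{h_n}s_n$ satisfies $|v_n|\le1$. It is also $K$-Lipschitz, for some $K\ge1$ that is polynomial in $d,\ell,1/\delta$.

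\textbf{Step II:} Let $M=\lceil48N/\delta\rceil$, and let $\tau\in(0,1/(4K)]$ be chosen below. Independently for each layer $n$, draw independent variables $a_j,a_j'\sim\mathcal N(0,I)$, $1\le j\le M$, and uniform phases $\vartheta_1,\vartheta_2\in[0,1)$. Suppressing the index $n$, put
\begin{gather*}
\eta(\omega)=\frac1{\sqrt M}\sum_{j=1}^M\big(a_j\cos2\pi j\omega+a_j'\sin2\pi j\omega\big),\\
\bar\eta=\frac1{\sqrt M}\sum_{j=1}^M(|a_j|+|a_j'|),\qquad\kappa=\frac{(1+\bar\eta)e^{2\bar\eta}}\tau.
\end{gather*}
Then $\eta$ is a stationary $1$-periodic Gaussian process with $|\eta|\le\bar\eta$. Its covariance is $\rho(\omega-\omega')I$, where $\rho(\omega)=M^{-1}\sum_j\cos2\pi j\omega$. Note that $\rho(0)=1$, $\int_0^1\rho=0$ and $\int_0^1\rho^2=1/(2M)$.

Let $P_1$ be the projection onto coordinates $2,\dots,d$, and let $P_2=I-P_1$. Define $\Gamma:x\mapsto y$ as the composition of two shears,
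\begin{align*}
x'&=x+\sqrt{h_n}P_1\eta(\omega_1),&\omega_1&=\kappa x_1+\vartheta_1,\\
y&=x'+\sqrt{h_n}P_2\eta(\omega_2),&\omega_2&=\kappa x_2'+\vartheta_2.
\end{align*}
This is a volume-preserving diffeomorphism that does not involve the network. As functions of $y$, the phases are $\omega_2=\kappa y_2+\vartheta_2$ and $\omega_1=\kappa(y_1-\sqrt{h_n}\,\mathbf e_1\cdot\eta(\omega_2))+\vartheta_1$, where $\mathbf e_i$ are the coordinate vectors. Thus $\partial\omega_i/\partial y_i=\kappa$.

For $i=1,2$ and $|v|\le1$, define
\begin{gather*}
w_i(\omega,v)=\frac{e^{-v\cdot P_i\eta(\omega)}}{\int_0^1e^{-v\cdot P_i\eta(r)}dr},\qquad G_i(\omega,v)=\int_0^\omega(w_i(r,v)-1)\,dr,\\
R_i(y)=y+\kappa^{-1}G_i(\omega_i(y),v_n(y))\,\mathbf e_i.
\end{gather*}
The function $G_i$ is $1$-periodic in $\omega$, with $|G_i|\le1$ and $G_i(\cdot,0)=0$. Also $w_i\ge e^{-2\bar\eta}$ and $|\nabla_v\log w_i|\le2\bar\eta$, so that $|\nabla_vG_i|\le2\bar\eta$. It follows that
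\begin{equation}\label{eq:jac}
\det\nabla R_i=\partial_i(R_i)_i=w_i+\kappa^{-1}\nabla_vG_i\cdot\partial_iv_n\in\big[(1-2K\tau)w_i,(1+2K\tau)w_i\big].
\end{equation}
So $R_i$ changes only the $i$th coordinate, by at most $\tau$, and has a positive derivative in that coordinate. It is therefore a diffeomorphism. We set
\[
\Psi_n=R_2\circ R_1\circ\Gamma,\qquad\Theta=(\Psi_N\circ\dots\circ\Psi_1)^{-1}.
\]

For each shear and each $R_i$, linear interpolation with the identity is a path of diffeomorphisms. Concatenating these paths, with smooth time changes that are constant near the junctions, gives a smooth isotopy. It is the flow of its own velocity field, which proves (a).

Each $R_i$ fixes the faces of the tiling and is monotone along lines parallel to $\mathbf e_i$. So it maps every cube onto itself. To apply $\Psi_n$ or $\Psi_n^{-1}$ to a point, and to evaluate \eqref{eq:jac}, we therefore need $v_n$ on one known cube only. This takes one network evaluation, which proves (b).

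\textbf{Step III:} Let $x_{t_0}=x_0+W_{t_0}$ be independent of the layers, and let $y^0=x_{t_0}$, $y^n=\Psi_n(y^{n-1})$. By the past of layer $n$ we mean $x_0$, $x_{t_0}$ and the earlier layers. Given the past and $\eta$, the phases $(\omega_1,\omega_2)$ at which $\Gamma$ acts on $y^{n-1}$ are independent and uniform modulo $1$. The processes $P_1\eta$ and $P_2\eta$ are independent and stationary. Hence
\[
\hat\eta(r)=P_1\eta(\omega_1+r)+P_2\eta(\omega_2+r)
\]
has the law of $\eta$ and is independent of the past. In particular, $\zeta_n=\hat\eta(0)$ is a standard Gaussian vector independent of the past, and $\Gamma(y^{n-1})=y^{n-1}+\sqrt{h_n}\zeta_n$.

The points $x_{t_n}=x_{t_{n-1}}+\sqrt{h_n}\zeta_n$ therefore have exactly the law of the forward SDE on the grid. Each $R_i$ moves points by at most $\tau$. So $y^n$, and the two points at which $R_1$ and $R_2$ are applied, lie within $2N\tau$ of $x_{t_n}$. Moreover, $R_1$ does not change $\omega_2$. Put $v=v_n(x_{t_n})$. By \eqref{eq:jac} and the bound on $\nabla_v\log w_i$,
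\begin{equation}\label{eq:layer}
\log\det\nabla\Psi_n(y^{n-1})=-v\cdot\zeta_n-\sum_{i=1}^2\log\int_0^1e^{-v\cdot P_i\hat\eta(r)}dr+O\big((1+\bar\eta)KN\tau\big).
\end{equation}

\textbf{Step IV:} Given the past and $\zeta_n$, the vector $v$ is fixed, and $\hat\eta(r)$ has the law $\mathcal N(\rho(r)\zeta_n,(1-\rho(r)^2)I)$. We use Jensen's inequality and the bound $e^{\rho X}\le1+\rho X+\rho^2e^{|X|}$, valid for $|\rho|\le1$. They show that the conditional mean of the $i$th logarithm on the right of \eqref{eq:layer} is at most
\[
\frac12|P_iv|^2+\log\int_0^1e^{-\rho(r)v\cdot P_i\zeta_n}dr\le\frac12|P_iv|^2+\frac{e^{|v\cdot P_i\zeta_n|}}{2M}.
\]
To bound the last term, let $Z=(x_{t_n}-x_0)/\sqrt{t_n}$. Then $\zeta_n=\sqrt hZ+\sqrt{1-h}Z'$, where $Z'$ is standard Gaussian and independent of $(x_0,Z)$, and hence of $v$. Since $|v|\le1$ and $hd\le1$, Gaussian concentration gives
\[
\E e^{|v\cdot P_i\zeta_n|}\le2e^{1/2}\,\E e^{\sqrt h|Z|}\le2e^{1/2}e^{\sqrt{hd}+h/2}\le12.
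\]

Now sum \eqref{eq:layer} over $n$ and add $\log\pi(y^N)$. We have $\E\bar\eta\le2\sqrt{Md}$ and $|\log\pi(y^N)-\log\pi(x_T)|\le2N\tau(|x_T|+N\tau)/T$, where $T\ge1$ and $\E|x_T|^2\le(d+1)T$. Comparing with \eqref{eq:elbo}, we obtain
\[
\E\log q(x_{t_0})\ge\int\cE\,p_{t_0}-\frac{12N}M-C\tau,
\]
where $C$ is bounded by a universal polynomial in $d,N,1/\delta$. Choose $\tau$ so that $C\tau\le\delta/4$. We apply Lemma~\ref{lem:elbo}, with $hd\ell\le\delta/32$, and average over the tilings. The errors add up to at most $3\delta/4+\delta/32$, which proves (c).
\end{proof}

\begin{remark}
The dependence of $N$ on $d$ is optimal up to logarithms, even among stochastic samplers. Suppose that $t_0=1$, $\int|x|^2d\mu\le d$ and $\sup_tt\int|s_\theta-\nabla u_t|^2p_t\le\epsilon^2$, and let $100\epsilon^2\le\lambda\le1$. By \cite[Theorem~1.2(i)]{CCC26}, a sampler that guarantees $2H^2\le\epsilon^2/\lambda$ on all such inputs makes $\Omega(\lambda d)$ expected evaluations in the worst case. With $\delta=\epsilon^2$ and $T=d/\epsilon^2$, property (c) gives this guarantee for $\lambda=1/(2\ell)$. For $\epsilon^2$ a small multiple of $1/\ell$, it therefore requires $\Omega(d/\ell)$ evaluations, while we use $O(d\ell^3)$.
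\end{remark}

\section{Conclusions}\label{sec:conclusions}

The robustness of the reverse SDE does not require randomness during sampling. In every dimension $d\ge2$, a frozen stirring field gives a deterministic invertible sampler the guarantee that score matching provides for the SDE, and gives it a likelihood controlled by the same objective. The network is not retrained, so the loss of SDE quality seen under Fokker--Planck regularisation in \cite{DSK23} does not arise.

Our results are theoretical, and we have not tested the samplers numerically. They do not improve the guarantees for the unstirred ODE. Stirred trajectories are rough in time, so they do not offer few-step sampling. The step counts in Theorems~\ref{thm:fine} and~\ref{thm:potential} are polynomial, with degrees that we have not optimised. Theorem~\ref{thm:general} counts network evaluations in exact arithmetic. Its layers also need one-dimensional quadrature and root finding, and its wave numbers are exponentially large, so an implementation would need high precision. We do not know whether the long waves of Theorem~\ref{thm:potential} can be combined with the nearly linear step count of Theorem~\ref{thm:general}.

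\appendix

\section{Expansion of one stirred step}

\begin{lemma}\label{lem:step}
Let Assumptions~\ref{ass:basic} and~\ref{ass:smooth} hold, and use the rescaled variables \eqref{eq:wave}. For $0\le\varepsilon\le\sqrt h$, let $\Theta_\varepsilon$ be the time-one map or the midpoint step of $V_\varepsilon=-\varepsilon\sigma+\frac12\varepsilon^2s$. Then $\Theta_\varepsilon$ is a smooth diffeomorphism. Denoting its inverse by $\Psi_\varepsilon$, the following hold uniformly in $x$.
\begin{enumerate}
\item[(i)] We have $\Theta_\varepsilon(x)=x-\varepsilon\sigma+\frac12\varepsilon^2((\sigma\cdot\nabla)\sigma+s)+O(C_2\varepsilon^3)$, and this may be differentiated once in $x$. Moreover, $\partial_\varepsilon\Psi_\varepsilon=z_\varepsilon\circ\Psi_\varepsilon$, where $z_0=\sigma$, $\partial_\varepsilon z_\varepsilon|_{\varepsilon=0}=-s$, and all derivatives of $z$ in $(x,\varepsilon)$ of order at most $3$ are bounded by $C_2$.
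\item[(ii)] At $\varepsilon=\sqrt h$,
\begin{align*}
\Psi_\varepsilon(x)-x&=\sqrt h\,\eta+O(\sqrt h\beta),&\E\Psi_\varepsilon(x)-x&=O(h\beta),\\
\Theta_\varepsilon(x)-x&=-\sqrt h\,\eta+O(\sqrt h\beta),&\E\Theta_\varepsilon(x)-x&=hs+O(h\beta),
\end{align*}
and
\begin{align*}
\E\log\det\nabla\Psi_\varepsilon&=-h\big(\tfrac12|s|^2+\nabla\cdot s\big)+O(h\beta),\\
\E\log\det\nabla\Theta_\varepsilon&=-\tfrac h2|s|^2+O(h\beta).
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
The derivatives of $V_\varepsilon$ in $(x,\varepsilon)$ of order at most $4$ are bounded by $C_2$. Since $h$ is small, $|\nabla V_\varepsilon|\le\frac14$. For both kinds of step this gives $|\nabla\Theta_\varepsilon-I|\le\frac12$, so $\Theta_\varepsilon$ is a diffeomorphism.

The derivatives of $\Theta_\varepsilon(x)-x$ of order at most $4$ are also bounded by $C_2$. For the midpoint step this is the chain rule. For the time-one map it follows by induction from the variational equations. Their linear part has norm at most $\frac14$, and their source terms are polynomials in derivatives of $V_\varepsilon$ and lower derivatives of the flow. Both steps equal $x+V_\varepsilon+\frac12(V_\varepsilon\cdot\nabla)V_\varepsilon$ to second order in $\varepsilon$, which gives the expansion in (i). The remaining claims of (i) follow from $z_\varepsilon=-(\nabla\Theta_\varepsilon)^{-1}\partial_\varepsilon\Theta_\varepsilon$.

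We have $\partial_\varepsilon\log\det\nabla\Psi_\varepsilon=(\nabla\cdot z_\varepsilon)\circ\Psi_\varepsilon$ and $\log\det\nabla\Theta_\varepsilon=-(\log\det\nabla\Psi_\varepsilon)\circ\Theta_\varepsilon$. Hence, up to $O(C_2\varepsilon^3)$,
\begin{align*}
\Psi_\varepsilon(x)&=x+\varepsilon\sigma+\tfrac12\varepsilon^2\big((\sigma\cdot\nabla)\sigma-s\big),\\
\log\det\nabla\Psi_\varepsilon&=\varepsilon\nabla\cdot\sigma+\tfrac12\varepsilon^2\big(\sigma\cdot\nabla(\nabla\cdot\sigma)-\nabla\cdot s\big),\\
\log\det\nabla\Theta_\varepsilon&=-\varepsilon\nabla\cdot\sigma+\tfrac12\varepsilon^2\big(\sigma\cdot\nabla(\nabla\cdot\sigma)+\nabla\cdot s\big).
\end{align*}
The terms of first order have mean zero, and $\sigma=\eta+O(C_1/\kappa)$. Since $a\cdot k=0$ and $k^TJ=-a^T$,
\[
\sigma\cdot\nabla\omega=-\sqrt{2d}\sin(\omega)\,a\cdot s,\qquad\nabla\cdot\sigma=-\eta\cdot s+\sum_{i,j}A_{ij}\partial_is_j.
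\]
In particular, differentiating the phase along $\sigma$ produces no factor $\kappa$. Therefore
\begin{align*}
(\sigma\cdot\nabla)\sigma&=2d\sin^2(\omega)(a\cdot s)a-\frac{2d}\kappa\sin(\omega)\cos(\omega)(a\cdot s)Js+A(\nabla s)\sigma,\\
\sigma\cdot\nabla(\nabla\cdot\sigma)&=-2d\sin^2(\omega)(a\cdot s)^2-2d\cos^2(\omega)\,a^T(\nabla s)a+O(C_1/\kappa).
\end{align*}
Using $\E aa^T=I/d$ and \eqref{eq:moments}, we obtain
\begin{equation}\label{eq:drift}
\E(\sigma\cdot\nabla)\sigma=s+\frac{2\big((\nabla s)^Ts-(\nabla\cdot s)s\big)}{\kappa^2(d-1)}
\end{equation}
and $\E\,\sigma\cdot\nabla(\nabla\cdot\sigma)=-|s|^2-\nabla\cdot s+O(C_1/\kappa)$. Substituting these into the expansions proves (ii).
\end{proof}

\section{The evidence lower bound}

The following lemma is a form of the known analysis of the SDE sampler \cite{SDME21,BDDD24}.

\begin{lemma}\label{lem:elbo}
Let Assumptions~\ref{ass:basic} hold and let each $s_n$ be bounded. Then
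\[
0\le\int(u_{t_0}-\cE)p_{t_0}-\KL{p_T}\pi-\cL\le hd\ell.
\]
\end{lemma}

\begin{proof}
The Fisher information $\mathcal I(t)=\int|\nabla u_t|^2p_t$ is nonincreasing and at most $d/t$. We have $\E[x_{t_n}-x_{t_{n-1}}\mid x_{t_n}]=-h_n\nabla u_{t_n}(x_{t_n})$. So the sum in \eqref{eq:elbo} has unconditional mean $\cL-\frac12\sum_nh_n\mathcal I(t_n)$. By de Bruijn's identity, $\int u_{t_0}p_{t_0}=\int u_Tp_T+\frac12\int_{t_0}^T\mathcal I\,dt$. The quantity in the statement therefore equals
\[
\frac12\sum_n\int_{t_{n-1}}^{t_n}\big(\mathcal I(t)-\mathcal I(t_n)\big)dt\ge0.
\]
By monotonicity and summation by parts, this is at most
\[
\frac h2\sum_nt_n\big(\mathcal I(t_{n-1})-\mathcal I(t_n)\big)\le\frac h2\Big(t_1\mathcal I(t_0)+\sum_{n=1}^{N-1}h_{n+1}\mathcal I(t_n)\Big)\le\frac{hd(1+Nh)}{2(1-h)}\le hd\ell.\qedhere
\]
\end{proof}

\section{Smoothing a measurable score estimate}

\begin{lemma}\label{lem:smooth}
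Let $p=\mu*\mathcal N(0,I)$ and $u=\log p$, let $s:\R^d\to\R^d$ be Borel measurable, and let $\gamma\in(0,1)$. Put $S^2=8(d+\log(64/\gamma))$ and $b=\gamma/(14S^3)$. Tile $\R^d$ by axis-parallel cubes of side $b$ with a uniformly random offset. There is a smooth field $\tilde s$ that vanishes near the faces of the cubes, is determined on each cube by the value of $s$ at its centre, and satisfies
\[
|\tilde s|\le S,\qquad\E\int|\tilde s-\nabla u|^2p\le\int|s-\nabla u|^2p+\gamma.
\]
Its derivatives of order at most $4$ are bounded by a universal polynomial in $d$ and $1/\gamma$.
\end{lemma}

\begin{proof}
Let $\hat s$ be the projection of $s$ onto the ball of radius $S$. Where $|\nabla u|\le S$ we have $|\hat s-\nabla u|\le|s-\nabla u|$, and elsewhere $|\hat s-\nabla u|\le2|\nabla u|$. By \eqref{eq:tail} and $r\le8e^{r/8}$, the projection increases the squared error by at most $32\cdot2^{d/2}e^{-S^2/8}\le\gamma/2$.

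Let $\chi$ be a product of one-dimensional smooth cutoffs with values in $[0,1]$. Choose it to be supported in $(-\frac12,\frac12)^d$, equal to $1$ on a set of volume at least $1-b$, and with derivatives of order at most $4$ bounded polynomially in $d/b$. Let $m(x)$ be the centre of the cube containing $x$, and define
\[
\tilde s(x)=\chi\big((x-m(x))/b\big)\,\hat s(m(x)).
\]
Only the error bound remains to be proved.

Let $X\sim\mu$ and $Z\sim\mathcal N(0,I)$ be independent. For a bounded field $f$,
\[
\int|f-\nabla u|^2p-\int|\nabla u|^2p=\E\big[|f(X+Z)|^2+2f(X+Z)\cdot Z\big].
\]
The vector $U=m(X+Z)-X-Z$ is uniform on $[-b/2,b/2]^d$ and independent of $(X,Z)$. We pass from $f=\tilde s$ to $f=\hat s$ on the right-hand side in three moves. Removing the cutoff changes the expectation by at most $b(S^2+2S\sqrt d)$. Replacing the final factor $Z$ by $Z+U$ changes it by at most $Sb\sqrt d$. Finally we replace the conditional law $\mathcal N(U,I)$ of $Z+U$ by $\mathcal N(0,I)$. Their $\chi^2$-divergence is $e^{|U|^2}-1\le b^2d$, so by the Cauchy--Schwarz inequality this changes the expectation by at most $(S^2+2S\sqrt d)b\sqrt d$. Since $\sqrt d\le S$, the total change is at most $7S^3b=\gamma/2$.
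\end{proof}

\end{document}
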